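# Sums of Lower Subdifferentiable Functions and the Complexity of Their Minimization in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean of $m$ boundedly lower subdifferentiable functions, each with bound 1, is to be minimized within $\epsilon$ on a fixed convex body in $E^n$, $n\ge2$. One evaluation gives the value of one function and some lower subgradient of norm at most 1. For $m\ge n+1$, deterministic methods are shown to need on the order of $m\epsilon^{-(n+1)/2}$ evaluations in the worst case, and a cutting plane algorithm with truncated cuts attains this bound. For the same $m$, the order for randomized methods is also found, exactly if $n\ne3$ and within a factor $\log^3(1/\epsilon)$ if $n=3$. For $2\le m\le n$, a space-filling curve yields a lower bound with exponent $\min\{m-1,(m+n+1)/4\}$, which is sharp up to one logarithm when $n\ge3m-5$.

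**Key Words.** Lower subgradients, sums of quasiconvex functions, cutting plane algorithm, lower complexity bounds, randomized methods.

## 1. Introduction

Plastria (Ref. 1) extended the cutting plane method of Kelley (Ref. 2) from convex functions to boundedly lower subdifferentiable (blsd) functions. This class is closed under maxima, so that the method solves minimax location problems with concave costs. As observed in Section 3 of Ref. 1, it is not closed under addition, and the corresponding minisum problems are left out.

One may nevertheless calculate a lower subgradient of each term of a sum separately. We ask what any method can achieve with this information. In fixed dimension $n$, order $\log(1/\epsilon)$ evaluations suffice for a single blsd function. A general Lipschitz function requires order $\epsilon^{-n}$, and one with Lipschitz gradient requires order $\epsilon^{-n/2}$ (Nemirovsky and Yudin, Ref. 3). Sharp bounds for sums of convex functions in high dimension are due to Woodworth and Srebro (Ref. 4). Hu, Yu, and Yang (Ref. 5) treat sums of quasiconvex functions having a common minimizer. We know of no published sharp bounds in fixed dimension without such a hypothesis.

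For the mean of $m\ge n+1$ blsd functions, $n\ge2$, we show that the best deterministic methods use order $m\epsilon^{-(n+1)/2}$ evaluations. For randomized methods and the same $m$, the order is as follows.

| Dimension | Number of terms | Evaluations |
|---|---|---|
| $n=2$ | $3\le m\le\log(1/\epsilon)$ | $m\epsilon^{-3/2}$ |
| $n=2$ | $\log(1/\epsilon)\le m\le\epsilon^{-2}$ | $m^{1/4}\epsilon^{-3/2}\log^{3/4}(2/(m\epsilon^2))$ |
| $n=2$ | $m\ge\epsilon^{-2}$ | $\epsilon^{-2}$ |
| $n\ge3$ | $m\ge n+1$ | $\min\{m,\log(1/\epsilon)\}\,\epsilon^{-(n+1)/2}$ |

For $n=3$, our upper bound has an extra factor $\log^3(1/\epsilon)$. Thus, up to logarithms, very long sums cost no more than the $\epsilon^{-2}$ evaluations already needed for linear terms when $n\le3$, and they cost more when $n\ge4$.

Sections 2 and 3 give the setting, the geometric properties needed, and a family of examples. Deterministic methods are treated in Section 4 and randomized ones in Section 5. Section 6 concerns sums of few terms. Section 7 lists what remains open.

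## 2. Sums of BLSD Functions

Let $B$ be the unit ball of $E^n$, $n\ge2$, and let $K$ be a compact convex set with interior points, for instance a polytope. After translation and scaling, we have, for some $\rho>0$,
$$\Gamma=[-\rho,\rho]^n\subset K\subset B.$$
The coordinates of $x$ are written $x^{(1)},\dots,x^{(n)}$, and we put
$$d=(n+1)/2.$$
The letters $c,C$ denote positive constants depending only on $n$ and $K$, whose values may change. Throughout, $\epsilon$ is smaller than such a constant.

A vector $x^0$ is a *lower subgradient* of $f$ at $x\in K$ if
$$\langle y-x,x^0\rangle\le f(y)-f(x)\qquad\text{whenever } y\in K,\ f(y)<f(x).$$
The function is *blsd with bound* $N$ if every point of $K$ has a lower subgradient of norm at most $N$. We use three facts from Theorems 2.1–2.3 and 3.1 of Ref. 1. Such a function is quasiconvex and $N$-Lipschitz on $K$. Every quasiconvex $N$-Lipschitz function on $E^n$ is blsd on $E^n$ with bound $N$. Finally, a lower subgradient remains one when multiplied by a number $\lambda\ge1$.

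Our problem is to find an $\epsilon$-optimal point for
$$\min\Big\{F(x)=\frac1m\sum_{i=1}^m f_i(x)\ \Big|\ x\in K\Big\}.$$
An *instance* consists of blsd functions $f_i$ with bound 1, together with a choice, for each $i$ and $x\in K$, of a lower subgradient of norm at most 1. An *evaluation* at $(i,x)$ returns $f_i(x)$ and this vector. A method chooses its evaluations adaptively, and other computations are not counted.

Let $D(m,\epsilon)$ be the least number of evaluations with which a deterministic method solves every instance. Let $R(m,\epsilon)$ be the least number with which a randomized method solves every instance with probability at least $2/3$.

## 3. Properties and Examples

Write $v(A)=\operatorname{vol}(A+B)$, with $v(\emptyset)=0$, and $S_t=\{x\in K\mid f(x)\le t\}$. Counting cuts by the volume they remove is a known device in polyhedral approximation (see Kamenev, Ref. 6). We use it in the following form.

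**Theorem 3.1.** Let $A\subset A'$ be compact convex sets, $x\in A'$, $\|g\|\le1$, and $0<h\le2$. If $\langle y-x,g\rangle\le-h$ for all $y\in A$, then $v(A')-v(A)\ge ch^d$.

**Proof.** This is clear if $A$ is empty. Otherwise $g\neq0$, and we may suppose $\|g\|=1$. The cap
$$\{z\in x+B\mid\langle z-x,g\rangle>1-h\}$$
lies in $A'+B$, misses $A+B$, and has volume at least $ch^d$. □

The next theorem reconstructs a whole blsd function. Its proof combines cuts with the projection of a distant grid, which is the idea of Dudley (Ref. 7) and Bronshtein and Ivanov (Ref. 8).

**Theorem 3.2.** Let $f$ be blsd with bound 1, and let $0<\delta\le1$. With $C\delta^{-d}$ evaluations, one can construct deterministically a 1-Lipschitz function within $\delta$ of $f$ on $K$.

**Proof.** After one evaluation, we may suppose $f(0)=0$, so that $|f|\le1$. Put $h=\delta/2$. On the boundary of $[-2,2]^n$, choose a grid $Z$ of at most $Ch^{-(n-1)/2}$ points such that each boundary point is a convex combination of grid points within distance $\sqrt{2h}$ of it.

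Start with $P=K$, and run through the levels $t=1,1-h,1-2h,\dots$. At each level, treat the points $z\in Z$ in turn. Evaluate $f$ at the point $x$ of $P$ nearest to $z$. If $f(x)\le t$, accept $x$ and pass to the next $z$. Otherwise, replace $P$ by
$$\{y\in P\mid\langle y-x,x^0\rangle\le-h\}$$
and repeat with the same $z$. Stop when $P$ is empty.

By Theorem 3.1, at most $Ch^{-d}$ cuts are made at all levels together. Let $P_t$ be the set left after level $t$. We claim that
$$S_{t-h}\subset P_t\subset S_{t+h}.\tag{1}$$
The first inclusion holds because all cuts so far were made at points of value above $t$.

For the second, let $y\in P_t$, and let $A$ be the convex hull of the points accepted at level $t$. Then $A\subset S_t$, so that it suffices to show $\operatorname{dist}(y,A)\le h$. Suppose $y\notin A$. The ray from the projection of $y$ on $A$ through $y$ meets the boundary of the cube at a point $z$ with $\|z-y\|\ge1$. Write $z=\sum\lambda_jz_j$ with nearby grid points $z_j$. The point accepted for $z_j$ is at least as close to $z_j$ as $y$ is. Hence,
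$$\begin{aligned}\|z-y\|+\operatorname{dist}(y,A)=\operatorname{dist}(z,A)&\le\sum\lambda_j\|z_j-y\|\\&\le\Big(\|z-y\|^2+\sum\lambda_j\|z_j-z\|^2\Big)^{1/2}\le\|z-y\|+h.\end{aligned}$$
This proves (1). Consequently there are at most $C/h$ levels, and at most $Ch^{-d}$ evaluations in all.

By (1), the function $\tilde f(y)=\min\{t\mid y\in P_t\}$ is within $2h$ of $f$. Since $f$ is 1-Lipschitz, the same holds for the 1-Lipschitz function $x\mapsto\inf_{y\in K}\{\tilde f(y)+\|x-y\|\}$. □

We now show that a blsd function may be changed by order $\delta$, independently, on regions of thickness $\delta$ and width $\sqrt\delta$. Let $0<\delta\le1$, let $a\in E^n$ satisfy $a^{(1)}\ge2$ and $\|a\|\le4\sqrt n$, and put
$$q(x)=\|x+a\|^2,\qquad z(x)=\big(q(x)/\delta,\ x/\sqrt\delta\big)\in E^{n+1}.\tag{2}$$

**Theorem 3.3.** There is a constant $N\ge20$, depending only on $n$, with the following property. If $\Phi:E^{n+1}\to E$ is smooth and $|\Phi|$, $\|\nabla\Phi\|$, $\|\nabla^2\Phi\|$ are at most $1/2$, then
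$$f(x)=q(x)+\delta\,\Phi(z(x))$$
has the lower subgradient $N\nabla f(x)/\|\nabla f(x)\|$ at every $x\in K$.

**Proof.** Write $\Phi=\Phi(r,y)$, and fix a level $t$. The equation $T+\Phi(T,y)=t/\delta$ has a unique solution $T(y)$, which is smooth. Implicit differentiation gives $\|\nabla T\|\le1$ and
$$\nabla^2T[u,u]=-\frac{\nabla^2\Phi[w,w]}{1+\Phi_r},\qquad w=(\langle\nabla T,u\rangle,u).$$
Thus $\|\nabla^2T\|\le2$, and $q(x)-\delta T(x/\sqrt\delta)$ is convex on $E^n$. This function is nonpositive exactly where $f\le t$. Hence $f$ is quasiconvex on $E^n$.

The function $\min\{f,(1+4\sqrt n)^2+1\}$ equals $f$ near $K$. It is quasiconvex and $N$-Lipschitz on $E^n$ for a suitable $N$, and is therefore blsd on $E^n$ with bound $N$. On $K$ we have $\|\nabla q\|\ge2$, so that
$$\nabla f=(1+\Phi_r)\nabla q+\sqrt\delta\,\Phi_y\ne0.$$
A lower subgradient on $E^n$ has negative inner product with every $u$ for which $\langle\nabla f(x),u\rangle<0$. It is therefore a positive multiple of $\nabla f(x)$, and its norm may be increased to $N$. □

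**Theorem 3.4.** Let $r\le n+1$, and let $g_2,\dots,g_r$ be blsd with bound $N$. Suppose that $q+g_2+\dots+g_r$ is nonnegative on $K$ and vanishes at $M$ points of $K$ whose images under $z$ have mutual distances at least 1. Then, for $m\ge r$ and $\epsilon\le c\delta$,
$$R(m,\epsilon)\ge2M/3-1,\qquad D(m,\epsilon)\ge cm(M-1).$$

**Proof.** Form a base instance from $b=\lfloor m/r\rfloor$ copies of $q,g_2,\dots,g_r$, all divided by $N$, and complete it with zero functions. Fix a smooth $\Phi$ as in Theorem 3.3, with $\Phi(0)<0$ and support in the open ball of radius $1/2$. For each of the $M$ points $x^*$, a copy of $q$ may be replaced by
$$q(x)+\delta\,\Phi(z(x)-z(x^*)).$$
Use the lower subgradients of Theorem 3.3. The replacement then affects only evaluations in the support of the added term, and the $M$ supports are disjoint. If at least $b/2$ copies are replaced, all for the same $x^*$, then $F(x^*)<-\epsilon$, while $F\ge0$ outside the support.

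Consider a method using $T$ evaluations. For each value of its random choices, its evaluations and its output on the base instance meet at most $T+1$ supports. If all copies are replaced for a uniformly random $x^*$, it therefore succeeds with probability at most $(T+1)/M$.

If the method is deterministic and $T<b(M-1)/2$, some support misses the output and contains fewer than $b/2$ evaluations. Replacing the copies not evaluated there makes the method fail. □

## 4. Minimizing a Sum by Cutting Planes

The cuts of Ref. 1 are valid only at points of lower value, so that cuts of different terms cannot be added. They become valid on all of $K$ after the truncation used in the proof of Theorem 2.4 of that paper.

The algorithm starts from any $x_0\in K$. At $x_j$, evaluate every $f_i$, obtaining a lower subgradient $x^0_{ij}$, and put
$$\phi_{ij}(x)=\max_{k\le j}\big\{f_i(x_k)+\min\{0,\langle x-x_k,x^0_{ik}\rangle\}\big\}.$$
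Let $x_{j+1}$ minimize $m^{-1}\sum_i\phi_{ij}$ on $K$, with value $t_{j+1}$. Stop when $F(x_{j+1})-t_{j+1}\le\epsilon$.

Since $\phi_{ij}\le f_i$ on $K$, each $t_j$ is a lower bound for the optimal value, and the last point is $\epsilon$-optimal. The subproblems are piecewise linear, but in general not convex.

**Theorem 4.1.** For every $m$, the algorithm stops within $C\epsilon^{-d}$ iterations.

**Proof.** Put $e_{il}=f_i(x_l)-\phi_{i,l-1}(x_l)\in[0,4]$. We first show that, for each $i$ and $0<h\le2$,
$$\#\{l\mid e_{il}>2h\}\le Ch^{-d}.\tag{3}$$
Drop the index $i$. Group the indices counted in (3) according to the interval $(t,t+h]$, $t\in h\mathbb Z$, containing $f(x_l)$. If $k<l$ belong to the same group, then
$$f(x_k)+\min\{0,\langle x_l-x_k,x_k^0\rangle\}<f(x_l)-2h<f(x_k)-h,$$
and so $\langle x_l-x_k,x_k^0\rangle<-h$. We also have $\langle y-x_k,x^0_k\rangle<-h$ for $y\in S_{t-h}$.

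Add the points of the group to $S_{t-h}$ in decreasing order of index, taking convex hulls. By Theorem 3.1, each point increases $v$ by at least $ch^d$. All these hulls lie in $S_{t+h}$. The group therefore has at most
$$Ch^{-d}\big(v(S_{t+h})-v(S_{t-h})\big)$$
members. The differences add up over $t$ to at most $2v(K)$, which proves (3).

If the stopping test fails at $x_1,\dots,x_T$, then, since $d>1$,
$$T\epsilon<\frac1m\sum_i\sum_{l\le T}e_{il}\le\int_0^\infty\min\{T,C\eta^{-d}\}\,\mathrm d\eta\le CT^{1-1/d}.$$
Hence $T\le C\epsilon^{-d}$. □

**Theorem 4.2.** If $m\ge n+1$, then
$$cm\epsilon^{-d}\le D(m,\epsilon)\le Cm\epsilon^{-d},\qquad R(m,\epsilon)\ge c\epsilon^{-d}.$$

**Proof.** The upper bound is Theorem 4.1. If all coordinates of $a$ lie in $[2,4]$, each of the $n$ functions
$$x\mapsto-(x^{(l)}+a^{(l)})^2,\qquad l=1,\dots,n,\tag{4}$$
agrees on $K$ with a monotone 10-Lipschitz function of one coordinate. These functions are therefore blsd with bound 10, and their sum is $-q$.

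Take the points of $\Gamma$ with first coordinate in $\delta\mathbb Z$ and all others in $\sqrt\delta\,\mathbb Z$. There are at least $c\delta^{-d}$ of them. Their images under $z$ are at least 1 apart, because $\partial q/\partial x^{(1)}\ge2$ on $K$. Theorem 3.4 applies with $\delta=C\epsilon$. □

## 5. Minimizing a Sum by Random Sampling

Define
$$\ell(\delta)=\log(2/\delta),\qquad \alpha(\delta)=\delta^{-d}\min\{m,(\delta/\epsilon)^2\ell(\delta)\},\qquad\Lambda=\max_{\epsilon\le\delta\le1}\alpha(\delta).$$
For $n\ge3$, the maximum is attained at $\delta=\epsilon$. For $n=2$, it is attained, up to a constant factor, where $\delta^2\ell(\delta)=m\epsilon^2$, or at the nearer endpoint if this equation has no solution in $[\epsilon,1]$. Thus $\Lambda$ has the order shown in the table of Section 1.

We need one probabilistic estimate. Let $h_1,\dots,h_k$ be independent random functions on $K$ with mean zero, bounded by $C\delta$ in absolute value and $C$-Lipschitz, where $\delta\le1$. Then
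$$\mathbb E\sup_K\Big|\sum_i h_i\Big|\le C\delta\sqrt{k\,\ell(\delta)}.\tag{5}$$
Indeed, by Hoeffding's inequality the sum has subgaussian increments for the metric $C\sqrt k\min\{\delta,\|x-y\|\}$. Dudley's entropy inequality (see Ref. 9, Section 8.1) bounds its expected oscillation by $C\sqrt k\int_0^\delta(n\log(3/r))^{1/2}\,\mathrm dr$. Its expected absolute value at one point is at most $C\delta\sqrt k$.

The upper bound combines Theorem 3.2 with the multilevel sampling of Heinrich and Sindambiwe (Ref. 10).

**Theorem 5.1.** For every $m$, we have $R(m,\epsilon)\le C\Lambda$ if $n\ne3$, and $R(m,\epsilon)\le C\Lambda\log^3(1/\epsilon)$ if $n=3$.

**Proof.** Put $\delta_j=2^{-j}$ and $\alpha_j=\alpha(\delta_j)$, and let $J$ be the first index with $\delta_J\le\epsilon/4$. Let $f_i^j$ be the approximation of $f_i-f_i(0)$ given by Theorem 3.2 with accuracy $\delta_j$, and take $f_i^0=0$. The difference $f_i^j-f_i^{j-1}$ is 2-Lipschitz, is bounded by $3\delta_j$, and costs $C\delta_j^{-d}$ evaluations.

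For $1\le j\le J$, set
$$w_j=\alpha_j^{1/3}\Big/\sum_{l=1}^J\alpha_l^{1/3},\qquad k_j=\big\lceil C(\delta_j/\epsilon)^2\ell(\delta_j)/w_j^2\big\rceil.$$
Calculate the mean of the differences over $i$ exactly if $k_j\ge m$. Otherwise, estimate it from $k_j$ independent uniform indices. By (5), with $C$ large, the expected uniform error at level $j$ is at most $w_j\epsilon/12$. With probability at least $2/3$, the sum of the $J$ estimates is therefore within $\epsilon/2$ of $F-F(0)$ on $K$. Any minimizer of this sum is then $\epsilon$-optimal.

The number of evaluations is at most
$$C\sum_j\alpha_j/w_j^2=C\Big(\sum_j\alpha_j^{1/3}\Big)^3.$$
Each $\alpha_j$ is at most $C\Lambda$, which settles $n=3$. For $n\ge4$, we have $\alpha_{j+1}\ge\sqrt2\,\alpha_j$. For $n=2$, $\alpha_j$ equals $m2^{3j/2}$ up to some index and $\epsilon^{-2}2^{-j/2}(j+1)\log2$ afterward. In both cases $\sum_j\alpha_j^{1/3}\le C\Lambda^{1/3}$. □

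For the lower bound, we hide a slightly favored point among random perturbations. Different terms are perturbed on thin cells pointing in different directions. Evidence gathered from some terms then says little about which cell of another term should be examined. The proof uses the second moment of a truncated likelihood ratio, a standard tool in signal detection (see Ref. 11).

**Theorem 5.2.** There are constants $\delta_0,c_1\in(0,1]$ and $s_0\ge1$ such that $R(m,\epsilon)\ge cs\delta^{-d}$ whenever $s$ is an integer and
$$0<\delta\le\delta_0,\qquad s_0\le s\le\frac m{n+1},\qquad\epsilon\le c_1\delta\min\{1,\sqrt{\ell(\delta)/s}\}.$$

**Proof.** Write $\ell=\ell(\delta)$. Let $\mu$ be the uniform probability on $\Gamma$, and put $V=\delta^d/\operatorname{vol}\Gamma$.

*Step 1: the instances.* For $i=1,\dots,s$, define $q_i,z_i$ by (2), taking $a^{(2)}=2+2i/s$ and all other coordinates of $a$ equal to 2. Partition $K$ into *cells of index* $i$ according to the integer parts of the coordinates of $z_i(x)$. Cells of different indices are regarded as distinct. Let $P_i(x)$ be the cell of index $i$ containing $x$.

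There are at most $C\delta^{-d}$ cells of each index. Each has measure $\mu(P)\le V$, since $2\le\partial q_i/\partial x^{(1)}\le6$ on $K$.

Choose a smooth $\mathbb Z^{n+1}$-periodic function $\chi$ with values in $[0,1]$. Let it equal 1 where all coordinates are at distance at least $\beta$ from $\mathbb Z$, and 0 where some coordinate is within $\beta/2$ of $\mathbb Z$. Put $\chi_i=\chi\circ z_i$. Integration along coordinate lines gives $\mu\{\chi_i<1\}\le C\beta$ for small $\delta$. Fix $\beta$ so that this is at most $1/20$.

Draw $X$ from $\mu$. Given $X$, attach independent bits $\omega_P\in\{0,1\}$ to the cells, with mean $p+\Delta$ if $X\in P$ and mean $p$ otherwise. The numbers $p$ and $\Delta$ are chosen in Step 2. For a small constant $c_0$, Theorem 3.3 applies to
$$q_i(x)-c_0\delta\,(\omega_{P_i(x)}-p)\,\chi_i(x).$$
Take this function together with the $n$ functions (4) whose sum is $-q_i$. Repeat each of these $s$ groups $b=\lfloor m/((n+1)s)\rfloor$ times, divide by $N$, and complete with zero functions. Then
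$$F=-\frac{bc_0\delta}{mN}\,G,\qquad G(x)=\sum_{i=1}^s(\omega_{P_i(x)}-p)\chi_i(x).\tag{6}$$
With the lower subgradients of Theorem 3.3, each evaluation can be answered by reading at most one bit.

*Step 2: choice of $p$ and $\Delta$.* Put $\kappa=\Delta^2/(p(1-p))$ and $\tilde G=G-\mathbb E[G\mid X]$. We arrange that
$$\Delta\ge\tfrac12\min\{1,\sqrt{\ell/s}\},\qquad s\log(1+\kappa)\le C_1\ell,\qquad\mathbb P\big\{\sup_K|\tilde G|>\Delta s/10\big\}\le1/10,\tag{7}$$
where $C_1$ is a constant. Given $X$, the $s$ terms of $\tilde G$ are independent, bounded by 1, and $(C/\delta)$-Lipschitz. By (5), $\mathbb E\sup|\tilde G|\le C\sqrt{s\ell}$. Let $A\ge1$ be a large constant.

If $s\ge A\ell$, take $p=1/2$ and $\Delta=\frac12\sqrt{A\ell/s}$. Then $\kappa=A\ell/s$, and (7) follows from Markov's inequality.

If $s<A\ell$, take $p=2^{-40}\delta^{40(n+1)/s}$ and $\Delta=1-p$. Then $1+\kappa=1/p$, and the first two conditions hold. The cells containing $X$ now contribute nothing to $\tilde G$. At a fixed point $x$, we have $\tilde G(x)\ge-ps\ge-s/40$, and
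$$\mathbb P\{\tilde G(x)>s/40\}\le2^sp^{s/40}=\delta^{n+1}.$$
By the Lipschitz bound, a net of $C\delta^{-n}$ points determines $\sup|\tilde G|$ within $s/40$. Thus $\sup|\tilde G|\le s/20$ with probability at least $1-C\delta$, which gives the third condition.

Put $\theta=\min\{1/5,1/(8C_1)\}$, $s_0=1/\theta$, and $k=\lfloor\theta s\rfloor$. Then
$$\theta s/2\le k\le s/5,\qquad(1+\kappa)^k\le(2/\delta)^{1/8}.\tag{8}$$

*Step 3: a successful method finds many cells containing $X$.* Consider a method using $T$ evaluations. Fix its random choices so that it succeeds with probability at least $2/3$ on our random instance. After it outputs $\hat x$, let it also read the bits of all cells containing $\hat x$. It reads at most $T+s$ bits, and we may suppose that none is read twice. Let $H$ be the number of cells read that contain $X$.

We have
$$\mathbb E[G(x)\mid X]=\Delta\sum_{i:\,X\in P_i(x)}\chi_i(x).$$
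By Markov's inequality, $\sum_i\chi_i(X)\ge s/2$ with probability at least $9/10$. Suppose that this holds, that $\sup|\tilde G|\le\Delta s/10$, and that the method succeeds. Then $G(X)\ge4\Delta s/10$. For $c_1$ small, (6) and (7) give $G(\hat x)\ge3\Delta s/10$. Hence $\hat x$ shares at least $s/5$ cells with $X$, and so
$$\mathbb P\{H\ge k\}\ge\tfrac23-\tfrac15>\tfrac25.\tag{9}$$

*Step 4: finding these cells is expensive.* Call a cell being read *live for* $x$ if it contains $x$ and fewer than $k$ previously read cells do so. Introduce two further laws, in both of which $X$ has distribution $\mu$. Under $\mathbb P_0$, every bit has mean $p$. Under $\mathbb P_*$, a bit is drawn when it is read, with mean $p+\Delta$ if its cell is live for $X$ and mean $p$ otherwise. The laws $\mathbb P$ and $\mathbb P_*$ agree until $k$ cells containing $X$ have been read. Thus (9) gives
$$\mathbb E_*H\ge2k/5.\tag{10}$$

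Given $X=x$, let $L_t(x)$ be the likelihood ratio of $\mathbb P_*$ to $\mathbb P_0$ for the first $t$ bits, kept constant after the method ends. It has one factor for each cell live for $x$. Under $\mathbb P_0$, given the past, such a factor has mean 1 and second moment $1+\kappa$. Therefore, if $n_t$ counts the cells up to time $t$ that are live for both $x$ and $y$, the processes
$$L_t(x)\qquad\text{and}\qquad L_t(x)L_t(y)(1+\kappa)^{-n_t}$$
are $\mathbb P_0$-martingales of mean 1.

Fix a cell $P$ of index $j$. Let $\tau$ be the number of bits read before $P$, or the total number if $P$ is never read. This is a stopping time, since the next cell is determined by the bits already read. Put
$$Y_P=\int_PL_\tau(x)\,\mathrm d\mu(x),$$
so that $\mathbb E_0Y_P=\mu(P)$. For $x,y\in P$, let $\sigma(x,y)$ count the cells other than $P$ containing both points. Since $n_\tau\le\min\{k,\sigma\}$, optional stopping and convexity give
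$$\mathbb E_0L_\tau(x)L_\tau(y)\le(1+\kappa)^{\min\{k,\sigma\}}\le1+\frac{\sigma(x,y)}k(1+\kappa)^k.\tag{11}$$

Now $q_i(x)-q_j(x)$ equals $4(i-j)x^{(2)}/s$ plus a constant. If $x,y\in P$ also share a cell of index $i\ne j$, it follows that
$$|x^{(2)}-y^{(2)}|\le\frac{\delta s}{2|i-j|}.$$
For fixed $x$, integration first in $y^{(1)}$ shows that these points $y$ have measure at most
$$V\min\{1,\sqrt\delta\,s/|i-j|\}\le V\delta^{1/4}(s/|i-j|)^{1/2}.$$
Summing over $i$, we obtain
$$\iint_{P\times P}\sigma\,\mathrm d\mu\,\mathrm d\mu\le4V^2s\,\delta^{1/4}.$$
By (8) and (11), the variance of $Y_P$ is at most $CV^2\delta^{1/8}$.

Whether $P$ is read is known at time $\tau$. Hence
$$\mathbb P_*\{P\text{ is read},\ X\in P\}=\mathbb E_0\big[Y_P\,1_{\{P\text{ is read}\}}\big]\le V\,\mathbb P_0\{P\text{ is read}\}+CV\delta^{1/16}.$$
Adding over the at most $Cs\delta^{-d}$ cells gives
$$\mathbb E_*H\le V(T+s)+Cs\,\delta^{1/16}.$$
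For $\delta_0$ small, comparison with (8) and (10) yields $VT\ge cs$. □

**Corollary 5.1.** If $m\ge n+1$, then $R(m,\epsilon)\ge c\Lambda$.

**Proof.** Move a maximizer of $\alpha$ to the nearest point $\delta$ of $[\epsilon/c_1,\delta_0]$. This changes it by a bounded factor, so that $\alpha(\delta)\ge c\Lambda$. Put
$$s=\big\lfloor\min\{m/(n+1),\ (c_1\delta/\epsilon)^2\ell(\delta)\}\big\rfloor.$$
If $s\ge s_0$, Theorem 5.2 gives $R(m,\epsilon)\ge c\,\alpha(\delta)$. Otherwise, $\alpha(\delta)\le C\epsilon^{-d}$, and Theorem 4.2 applies. □

## 6. Sums of Few Functions

So far, $n$ terms were used to cancel the quadratic $q$, one for each coordinate. Theorem 3.4, however, only requires cancellation at many separated points. The next example shows that one term can achieve this for two or three coordinates at once.

**Theorem 6.1.** Let $\nu\in\{1,2,3\}$, let $e$ be the first unit vector of $E^\nu$, and let $\delta$ be small. There is a quasiconvex 20-Lipschitz function $g$ on $E^\nu$ such that
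$$g(\xi)\ge-\|\xi+4e\|^2\qquad\text{for }\|\xi\|\le1,$$
with equality at no fewer than $c\delta^{-(\nu+1)/4}$ points of $[-\rho,\rho]^\nu$ having mutual distances at least $\sqrt\delta$.

**Proof.** The Hilbert curve maps $[0,1]$ onto $[0,1]^2$ and is Hölder continuous with exponent $1/2$ and constant $\sqrt{20}$ (see Sagan, Ref. 12). Extend it to an even function of period 2, which preserves this bound, and let $h$ consist of its first $\nu-1$ coordinates. Put
$$w(r)=\tfrac1{10}\delta^{1/4}h(r/\sqrt\delta),\qquad u(r)=(1,w(r))/\|(1,w(r))\|.$$
Then $\|u(r)-u(t)\|^2\le\|w(r)-w(t)\|^2\le|r-t|/5$. Define
$$g(\xi)=\max_{3\le r\le5}\big\{-r^2+20\min\{0,\ r-\langle u(r),\xi+4e\rangle\}\big\}.$$
This is a maximum of quasiconvex 20-Lipschitz functions. The choice $r=\|\xi+4e\|$ gives the required inequality.

Consider $\xi(t)=tu(t)-4e$, $3\le t\le5$. The terms with $r\ge t$ are at most $-t^2$. For $r<t$,
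$$r-t\langle u(r),u(t)\rangle=r-t+\tfrac t2\|u(r)-u(t)\|^2\le-\tfrac12(t-r),$$
so that the term is at most $-r^2-10(t-r)\le-t^2$. Equality therefore holds along the whole curve $\xi(t)$.

On each interval $[l\sqrt\delta,(l+1)\sqrt\delta]$, $l\in\mathbb Z$, the function $w$ takes every value in $[0,\delta^{1/4}/10]^{\nu-1}$. Use the intervals with even $l$ that lie in $[4,4+\rho/2]$. In each, select one $t$ for every value of $w$ in $\sqrt\delta\,\mathbb Z^{\nu-1}$. This gives at least $c\delta^{-1/2}\delta^{-(\nu-1)/4}$ points $\xi(t)$, all in $[-\rho,\rho]^\nu$ when $\delta$ is small. They are at least $\sqrt\delta$ apart because, $w$ being small,
$$\|\xi(r)-\xi(t)\|^2=(r-t)^2+rt\|u(r)-u(t)\|^2\ge(r-t)^2+\|w(r)-w(t)\|^2.\qquad\square$$

**Theorem 6.2.** If $2\le m\le n+1$, then
$$c\,\epsilon^{-\min\{m-1,\,(m+n+1)/4\}}\le R(m,\epsilon)\le D(m,\epsilon)\le C\min\{\epsilon^{-(m-1)}\log(1/\epsilon),\ \epsilon^{-d}\}.$$
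In particular, the exponent $m-1$ is exact when $n\ge3m-5$.

**Proof.** Choose $\nu_1,\dots,\nu_{m-2}\in\{1,2,3\}$ with sum $\min\{n-1,3(m-2)\}$. Write
$$x=(x^{(1)},\xi_1,\dots,\xi_{m-2},\zeta),\qquad\xi_j\in E^{\nu_j},$$
where $\zeta$ collects any remaining coordinates. Take
$$q(x)=(x^{(1)}+4)^2+\sum_j\|\xi_j+4e\|^2+\|\zeta\|^2.$$
The other $m-1$ terms are $-(x^{(1)}+4)^2$ and the functions $g(\xi_j)$ of Theorem 6.1.

The sum is nonnegative on $K$. It vanishes when $\zeta=0$, each $\xi_j$ is one of the points of Theorem 6.1, and $x^{(1)}\in\delta\mathbb Z\cap[-\rho,\rho]$. The images of these points under $z$ are at least 1 apart. Their number is at least $c\delta^{-\gamma}$, where
$$\gamma=1+\sum_j(\nu_j+1)/4=\min\{m-1,(m+n+1)/4\}.$$
Theorem 3.4, with $\delta=C\epsilon$, gives the lower bound.

The bound $C\epsilon^{-d}$ follows from Theorem 4.1. The other upper bound comes from the familiar enumeration of a grid of values (compare Mittal and Schulz, Ref. 13). Put $\eta=\epsilon/3$ and $t_m=0$. For $i<m$, let $t_i$ range over a grid of mesh $\eta$ in the interval of radius 2 about $f_i(0)-f_m(0)$.

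For each such $t$, the function $\max_i(f_i-t_i)$ is blsd, a lower subgradient being that of an active term. It can be minimized within $\eta$ by $C\log(1/\epsilon)$ cuts through centers of gravity (Ref. 3). Indeed, each cut keeps all points of lower value and removes a fixed fraction of the volume, while the $\eta$-optimal points contain a translate of $(\eta/2)K$.

If $x^*$ minimizes $F$, some grid vector satisfies $|t_i-f_i(x^*)+f_m(x^*)|\le\eta$ for all $i$. The point $x$ found for this vector has $f_i(x)\le f_i(x^*)+3\eta$ for all $i$. The best of the $C\epsilon^{-(m-1)}$ points found is thus $\epsilon$-optimal. □

## 7. Concluding Remarks

With at least $n+1$ terms, the method of Ref. 1 extends to sums by truncation of its cuts, and no deterministic method improves the resulting number of evaluations by more than a constant factor. In the plane, the exponent of $1/\epsilon$ is now known for every fixed number of terms: it is 0 for one term, 1 for two, and $3/2$ for three or more.

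Three questions are not settled here. First, a logarithmic gap remains for randomized methods when $n=3$. Second, the bounds of Theorem 6.2 have different exponents when $m\le n<3m-5$. The smallest such case is $m=n=3$, where they are $7/4$ and 2.

Third, lower subgradients may carry nonlocal information. Our lower bounds use the normalized gradient, as proposed in Section 3 of Ref. 1, and they remain valid if each evaluation also reveals all derivatives that exist at the point. They do not cover an evaluation guaranteed to return the lower subgradient of least norm, since its length may depend on distant values of the function.
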